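# A Short Proof Of The Mean-Variance Bound For A Three-Piece Linear Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Natarajan and Zhou determined the largest value of $E[\max(0,X,mX-z)]$, for $m>1$ and $z>0$, over real random variables $X$ with mean $\mu$ and variance $\sigma^2>0$. This note gives a **short proof of all four cases** of their theorem. Up to a constant factor, the function is a square minus the squared distance to a set of three points. One use of the triangle inequality then settles the three two-point cases together. The argument also yields a single formula for their bound on the strangle option.

## 1 Introduction

How large can $E[f(X)]$ be when $f$ is convex and only the mean $\mu$ and the variance $\sigma^2$ of $X$ are known? For two linear pieces, the answer is the sharp inequality

$$E[\max(0,X)]\le \frac12\left(\mu+\sqrt{\mu^2+\sigma^2}\right). \tag{1}$$

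It underlies the inventory rule of Scarf [10] and the call option bound of Lo [7], and its proof by the Cauchy-Schwarz inequality takes one line (cf. Gallego and Moon [2]). Natarajan and Zhou [8] found the answer for three pieces:

$$f(X)=\max(0,X,mX-z),\qquad m>1,\ z>0. \tag{2}$$

Their proof uses the duality of Isii [5]. For each pattern of contact with $f$, one solves tangency equations for a quadratic majorant. In a two-point case one also optimizes a free coefficient and checks, through a discriminant, that the quadratic clears the third line. They write this out for one of the three two-point cases. Hürlimann [4] applies the majorant method to many piecewise linear payoffs in insurance. Papadatos [9, Lemma 2.2] treats $|X-1|+|X+1|$, which is equivalent to the case $m=2$. Li, Peng, Shao and Teo [6] handle convex piecewise linear losses without duality, using variational analysis and isotonic projection of quantile functions.

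We prove the theorem of [8] with one fixed quadratic. That quadratic is the dual solution found in [8] for the three-point case, and the extremal distributions below are also those of [8]. Our observation is that the gap between this quadratic and $f$ is a multiple of a squared distance, and that the triangle inequality bounds its expectation sharply. No dual problem is solved, and the three two-point cases become one.

Both ingredients are familiar in other settings. Asplund [1] used the fact that a squared norm minus a squared distance to a set is a supremum of affine functions. Bounding a mean-square distance from below by means and variances is the idea of the inequality of Gelbrich [3]. We are not aware of an earlier proof of the three-piece bound along these lines. The proof below uses no result from these references.

## 2 A Short Proof Of The Mean-Variance Bound

Write $X\sim(\mu,\sigma^2)$ for a real random variable with mean $\mu$ and variance $\sigma^2$, and put $\|W\|=\sqrt{E[W^2]}$. The quantity to be computed is

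$$Z=\sup_{X\sim(\mu,\sigma^2)}E[\max(0,X,mX-z)]. \tag{3}$$

The hypotheses are those of [8].

**Assumption 1** *The parameters satisfy $m>1$, $z>0$ and $\sigma>0$.*

**Theorem 1 (Natarajan and Zhou [8])** *Under Assumption 1, set*

$$c=\frac{z}{m(m-1)},\qquad x_1=-c,\qquad x_2=c,\qquad x_3=(2m-1)c.$$

*The supremum in (3) is attained, and its value is as follows.*

**Region 1: Attained on three points**

*If* $\max[(x_2-\mu)(\mu-x_1),\,(x_3-\mu)(\mu-x_2)]\le\sigma^2\le(x_3-\mu)(\mu-x_1)$, *then*

$$Z=\frac12\left[\mu+\frac{m(m-1)(\mu^2+\sigma^2)}{2z}+\frac{z}{2m(m-1)}\right].$$

**Region 2: Attained on two points**

(2a) *If* $\sigma^2\le(x_2-\mu)(\mu-x_1)$, *then*

$$Z=\frac12\left[\mu+\sqrt{\mu^2+\sigma^2}\right].$$

(2b) *If* $\sigma^2\le(x_3-\mu)(\mu-x_2)$, *then*

$$Z=\frac12\left[(m+1)\mu-z+\sqrt{((m-1)\mu-z)^2+(m-1)^2\sigma^2}\right].$$

(2c) *If* $\sigma^2\ge(x_3-\mu)(\mu-x_1)$, *then*

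$$Z=\frac12\left[m\mu-z+\sqrt{(m\mu-z)^2+m^2\sigma^2}\right].$$

**Proof:**

Let $\ell_1(x)=0$, $\ell_2(x)=x$ and $\ell_3(x)=mx-z$. Factoring the difference of squares gives

$$(x+c)^2-(x-x_i)^2=(x_i+c)(2x+c-x_i)=4c\,\ell_i(x),\qquad i=1,2,3. \tag{4}$$

Put $d(x)=\min_i|x-x_i|$. Taking the maximum over $i$ in (4), and then expectations, we get

$$4c\,E[f(X)]=(\mu+c)^2+\sigma^2-\|d(X)\|^2. \tag{5}$$

So the task is to minimize $\|d(X)\|$ over $X\sim(\mu,\sigma^2)$.

**Region 1: The minimum is zero**

For $\{i,j,k\}=\{1,2,3\}$, give the point $x_i$ the weight

$$p_i=E\left[\frac{(X-x_j)(X-x_k)}{(x_i-x_j)(x_i-x_k)}\right]=\frac{\sigma^2+(\mu-x_j)(\mu-x_k)}{(x_i-x_j)(x_i-x_k)},$$

where $X\sim(\mu,\sigma^2)$ is arbitrary. Lagrange interpolation reproduces $1$, $x$ and $x^2$, so these weights have total $1$, mean $\mu$ and variance $\sigma^2$. Since $x_1<x_2<x_3$, the three inequalities defining the region say exactly that $p_1,p_2,p_3\ge0$. This distribution has $d=0$ on its support. Hence $Z=[(\mu+c)^2+\sigma^2]/(4c)$, which expands to the stated value.

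**Region 2: The minimum is given by the triangle inequality**

Take $(i,j)=(1,2)$, $(2,3)$ and $(1,3)$ in cases (2a), (2b) and (2c) respectively. For $X\sim(\mu,\sigma^2)$, write

$$x_i=t-r,\qquad x_j=t+r,\qquad \rho=\|X-t\|=\sqrt{(\mu-t)^2+\sigma^2}.$$

Let $Y$ be the point of $\{x_1,x_2,x_3\}$ nearest to $X$, with ties broken to the left. Since $(x_j-\mu)(\mu-x_i)-\sigma^2=r^2-\rho^2$, we have:

- In (2a) and (2b), $\rho\le r\le|Y-t|$, because none of the three points lies in $(x_i,x_j)$.
- In (2c), $\rho\ge r\ge|Y-t|$, because all three points lie in $[x_i,x_j]$.

Either way, $r$ lies between $\|X-t\|$ and $\|Y-t\|$. The triangle inequality gives

$$\|d(X)\|=\|X-Y\|\ \ge\ \big|\,\|X-t\|-\|Y-t\|\,\big|\ \ge\ |\rho-r|. \tag{6}$$

Now consider

$$X^*=t\pm\rho\qquad\text{w.p.}\quad\frac12\left(1\pm\frac{\mu-t}{\rho}\right).$$

It has mean $\mu$ and $\|X^*-t\|=\rho$, so $X^*\sim(\mu,\sigma^2)$. Its values lie at distance $|\rho-r|$ from $x_j$ and $x_i$ respectively, so it attains equality in (6). By (5),

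$$4cZ=(\mu+c)^2+\sigma^2-(\rho-r)^2. \tag{7}$$

It remains to expand (7). Adding and subtracting the identities (4) for $i$ and $j$ gives

$$2c\,(\ell_i+\ell_j)(x)=(x+c)^2-(x-t)^2-r^2,\qquad c\,(\ell_j-\ell_i)(x)=r(x-t).$$

Thus $2c\,E[(\ell_i+\ell_j)(X)]=(\mu+c)^2+\sigma^2-\rho^2-r^2$ and $2c\,\|(\ell_j-\ell_i)(X)\|=2r\rho$. These add up to the right side of (7), so

$$Z=\frac12\Big[E[(\ell_i+\ell_j)(X)]+\|(\ell_j-\ell_i)(X)\|\Big].$$

For the three pairs $(i,j)$, this is the formula in (2a), (2b) and (2c) respectively. ■

The proof has a simple picture in the half-plane with coordinates $(\mu,\sigma)$. Draw the semicircles with diameters $[x_1,x_2]$, $[x_2,x_3]$ and $[x_1,x_3]$ on the $\mu$-axis. Region 1 is the closed area between the large semicircle and the two small ones, the figure known as an *arbelos*. Regions (2a) and (2b) are the small half-discs, and Region (2c) is the outside of the large one.

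In each case of Region 2, the relevant semicircle has center $(t,0)$ and radius $r$, and $\rho$ is the distance from $(\mu,\sigma)$ to that center. The semicircle belongs to the arbelos and separates it from $(\mu,\sigma)$, so the distance from $(\mu,\sigma)$ to the arbelos is $|\rho-r|$. All four cases therefore read

$$Z=\frac{(\mu+c)^2+\sigma^2-D^2}{4c}, \tag{8}$$

where $D$ is the Euclidean distance from $(\mu,\sigma)$ to the arbelos. Natarajan and Zhou noted that the value in Region 1 is an upper bound in every region. Formula (8) shows that it exceeds the tight bound by exactly $D^2/(4c)$.

## 3 An Application To Option Pricing

A strangle combines a call with strike $K_1$ and a put with strike $K_2<K_1$ on the same asset and with the same maturity. If $X$ is the asset price at maturity, it pays $\max(K_2-X,0,X-K_1)$. Proposition 1 of [8] bounds the expected payoff in four cases, and (8) merges them. As in that proposition, $X$ is not required to be nonnegative.

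**Proposition 1** *Let $K_1>K_2$ and $\sigma>0$. Put $w=K_1-K_2$, $K=(K_1+K_2)/2$ and $\rho(t)=\sqrt{(\mu-t)^2+\sigma^2}$. Then*

$$\max_{X\sim(\mu,\sigma^2)}E[\max(K_2-X,0,X-K_1)]=\frac{\rho(K)^2-D^2}{2w}, \tag{9}$$

*where*

$$D=\max\left(0,\ \frac w2-\rho(K_1),\ \frac w2-\rho(K_2),\ \rho(K)-w\right).$$

**Proof:**

The payoff equals $K_2-X+\max(0,\,X-K_2,\,2(X-K_2)-w)$. Apply (8) to $X-K_2$ with $m=2$ and $z=w$, so that $c=w/2$. In the original coordinate, the three points are $K-w$, $K$ and $K+w$. The small semicircles have centers $K_2$ and $K_1$ and radius $w/2$, and the large one has center $K$ and radius $w$.

At most one of the last three terms defining $D$ is positive. If one is, it is the distance to the arbelos, and otherwise that distance is zero. The maximum expected payoff is therefore

$$K_2-\mu+\frac{(\mu-K+w)^2+\sigma^2-D^2}{2w},$$

which simplifies to (9). ■

**Numerical Example:** Take $K_1=45$, $K_2=35$ and $\mu=40$. Then $D=\max(0,\sigma-10)$, so the bound is $\sigma^2/20$ for $\sigma\le10$ and $\sigma-5$ for $\sigma\ge10$. At $\sigma=4$ it equals $0.8$, and it is attained by the prices $30$, $40$ and $50$ with probabilities $0.08$, $0.84$ and $0.08$. Bounding the call and the put separately by (1) gives only $\sqrt{41}-5\approx1.40$.
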